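# Sums of Covering Codes: First-Order Optimality of Quasi Linear Codes via Gomory's Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two codebooks over $\mathbb F_q$, shifted by random dithers, are required to cover a source jointly. We ask how small their sums $\mathcal C_1+j\mathcal C_2$ can be when the codebooks are arbitrary. For $q\ge3$, linear codes attain the whole optimal region if and only if $2H(V_1+rV_2|X)\ge H(V_1,V_2|X)$ for all $r\ne0$. When this fails, we determine the trade-off at minimum total rate, to first order around the point where nesting stops being possible. It is given by the valid inequalities of Gomory's master group polyhedron, and Quasi Linear Codes (QLC's) attain it. We also solve the first-order problem in which only the sums used by the encoder are counted. Finally, QLC's with unbounded letter size attain the whole region, whereas for odd $q$ the QLC inner bound can be loose at every fixed letter size.

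## I. Introduction

Since the work of Körner and Marton [1], linear codes have been used in networks because their sums are small. In multiple-descriptions coding this has a price. A pair of linear codes must satisfy an additional covering bound for every linear combination of the reconstructions [2]. All the sums $\mathcal C_1+j\mathcal C_2$, $j\neq0$, of two linear codes coincide. Hence one demanding combination inflates every sum, even if no decoder wants that combination.

Shirani, Heidari and Pradhan [3] introduced QLC's, whose sums can have different sizes, and reported a numerical gain of $10^{-4}$ in a ternary example. Further achievability results appear in [4], [5]. Related converses concern random ensembles [6], or the conflict between computation and multiple access [7]. Sums of dilates of a single set of integers are studied in [8]. To our knowledge, the trade-off of [3] has not been optimized over all codes. We ask: (i) when can any pair of codes beat linear codes, (ii) by what factor, and (iii) are QLC's the right way to do it?

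We answer these questions for dithered covering. The dither is immaterial when $(V_1,V_2)$ is uniform. For $q\geq3$, linear codes can be beaten exactly when $2H(V_1+rV_2|X)<H(V_1,V_2|X)$ for some $r\ne0$.

Suppose this holds, and keep the total rate at its minimum. Nested linear codes $\mathcal C_2\subset\mathcal C_1$ work as long as the rate $R_1$ of $\mathcal C_1$ is above a threshold. At a distance $\tau$ below the threshold, with $R_1\ge R_2$, every sum of linear codes has rate at least $R_1+\tau$. For general codes, write the rate of $\mathcal C_1+j\mathcal C_2$ as $R_1+\pi_j\tau$. Our main result is that, as $\tau\to0$, the attainable vectors $\pi\ge0$ are exactly those with
$$\pi_{j_1}+\dots+\pi_{j_t}\ge1\quad\text{whenever}\quad j_1+\dots+j_t=r .$$
These are Gomory's cuts from integer programming [9]. For prime $q$, the cost of the $j$th sum can therefore be divided, in the limit, by the least positive integer $t$ with $tj=r$, and by no more.

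The converse uses Ruzsa's form of Plünnecke's inequality [10], in the entropic version of Nair, Namayandeh and Zhu [11]. The construction turns a cut into a Gibbs distribution on the indices of a QLC. It was suggested by the simplex constructions for sums and differences of integer sets [12].

Section II fixes notation, and Section III defines the problem and the codes. Section IV proves the bounds on sums and on covering. Section V determines the gains, and Section VI concludes.

## II. Notation

Throughout, $q$ is a prime power, $j$ and $r$ range over $\mathbb F_q^*=\mathbb F_q\setminus\{0\}$, and logarithms are binary. The set $A_\epsilon^n(U)$ consists of the sequences whose letter frequencies are within $\epsilon$ of $P_U$ and which avoid letters of probability zero. We put $\epsilon_n=n^{-1/3}$ and $j\mathcal C=\{j\mathbf c:\mathbf c\in\mathcal C\}$. For random vectors $U,U'$ over $\mathbb F_q$, let
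$$M_j(U,U')=\max H(U+jU'),$$
where the maximum is over all couplings of the two marginals.

Fix a distribution $P=P_{XV_1V_2}$ on $\mathsf X\times\mathbb F_q^2$, with $\mathsf X$ finite. Define
$$a_s=\log q-H(V_s|X)\quad(s=1,2),\qquad a=2\log q-H(V_1,V_2|X),$$
$$b_j=\log q-H(V_1+jV_2|X),\qquad b=\max_jb_j .$$
The $q+1$ maps $v_1$, $v_2$ and $v_1+jv_2$ are called *forms*. They act on pairs of vectors coordinatewise. Any two forms determine $(v_1,v_2)$, so subadditivity of entropy gives:
$$\text{the } q+1 \text{ numbers } a_1,a_2,b_j\text{ are nonnegative, and any two of them sum to at most }a. \tag{1}$$

## III. Codebook Structures

### A. Covering Pairs

Let $\mathbf X\sim P_X^n$. Let the dithers $\mathbf B_1,\mathbf B_2$ be uniform on $\mathbb F_q^n$, with all three vectors independent.

**Definition 1.** A sequence of pairs $\mathcal C_1,\mathcal C_2\subseteq\mathbb F_q^n$ is *covering* if, for every $\epsilon>0$,
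$$\Pr\big\{\exists(\mathbf c_1,\mathbf c_2)\in\mathcal C_1\times\mathcal C_2:\ (\mathbf X,\mathbf c_1+\mathbf B_1,\mathbf c_2+\mathbf B_2)\in A^n_\epsilon(X,V_1,V_2)\big\}\to1 .$$

**Definition 2.** The region $\mathcal R$ is the closure of the set of vectors $(R_1,R_2,(S_j)_j)$ for which some covering sequence has
$$\limsup\tfrac1n\log|\mathcal C_s|\le R_s,\qquad \limsup\tfrac1n\log|\mathcal C_1+j\mathcal C_2|\le S_j .$$
The region $\mathcal R_{\rm lin}$ is defined in the same way using $\mathbb F_q$-linear codes.

Concatenation of codes shows that $\mathcal R$ is convex.

### B. Quasi Linear Codes

**Definition 3.** A *layer* of letter size $w$ is a weight $\kappa\ge0$ together with a random pair on $\mathbb F_q^w\times\mathbb F_q^w$. Given layers $(\kappa_i,U_{1,i},U_{2,i})$, $1\le i\le m$, put $k_i=\lfloor\kappa_in\rfloor$ and $k=w\sum_ik_i$. A $k\times n$ matrix $G$ then defines the pair of QLC's
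$$\mathcal C_s=\{\mathbf uG:\mathbf u\in\mathsf U_s\},\qquad \mathsf U_s=\prod_iA^{k_i}_{\epsilon_n}(U_{s,i})\subseteq\mathbb F_q^k .$$

The nested QLC's of [3] have $w=1$. We associate the following rates with the layers:
$$h_s=\sum_i\kappa_iH(U_{s,i}),\qquad h=\sum_i\kappa_iH(U_{1,i},U_{2,i}),$$
$$g_j=\sum_i\kappa_iH(U_{1,i}+jU_{2,i}),\qquad \bar g_j=\sum_i\kappa_iM_j(U_{1,i},U_{2,i}).$$

A *common layer* has two independent uniform letters. A *private layer* for $\mathcal C_s$ has $U_s$ uniform and the other letter zero. In both cases we call $\rho=\kappa w\log q$ the rate of the layer. Either kind adds $\rho$ to every $g_j$ and every $\bar g_j$.

## IV. Fundamental Properties

### A. The Addition of Codebooks

The link between sums of typical sets and maximal couplings goes back to [13], [14].

**Lemma 1.** *For every $G$, we have $\frac1n\log|\mathcal C_s|\le h_s+o(1)$ and $\frac1n\log|\mathcal C_1+j\mathcal C_2|\le\bar g_j+o(1)$.*

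*Proof.* The first bound is the size of $\mathsf U_s$. For the second, consider layer $i$. The type of $\mathbf u_1+j\mathbf u_2$ is the law of $U+jU'$ under the joint type of $(\mathbf u_1,\mathbf u_2)$. The marginals of this joint type are within $\epsilon_n$ of the prescribed ones. By compactness, the entropy of the sum is at most $M_j(U_{1,i},U_{2,i})+o(1)$. There are polynomially many types, and $\mathcal C_1+j\mathcal C_2=(\mathsf U_1+j\mathsf U_2)G$. ∎

*Remark 1.* In [3] the rate of the sum is evaluated as $g_j$, with independent letters. This counts only typical sums. For example, two binary vectors of relative weight $p<1/4$ can have a sum of relative weight $2p$, rather than $2p(1-p)$. Section V-B shows that the two ways of counting lead to different trade-offs.

The next lemma is [11, Corollary 2.3], applied to the summands $j_1Y_2,\dots,j_tY_2$.

**Lemma 2** ([11]). *Let $Y_1,Y_2$ be jointly distributed on $\mathbb F_q^n$, and let $j_1+\dots+j_t=r$. Then*
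$$H(Y_1+rY_2)-H(Y_1)\le\sum_{i=1}^t\big(M_{j_i}(Y_1,Y_2)-H(Y_1)\big).$$

We now construct scalar letters whose entropy increments follow a prescribed function.

**Lemma 3.** *Let $d:\mathbb F_q\to[0,1]$ satisfy $d(0)=0$. Let $0<p<1$ and $L=\log(1/p)$. Let $U,U'$ be independent, with*
$$P_U(u)=p^{d(u)}/Z,\qquad P_{U'}(1)=p,\quad P_{U'}(0)=1-p,$$
*where $Z$ is the normalizing constant. Put $\Delta_j=\mathbb E[d(U+j)-d(U)]$. Then*
$$pL\Delta_j-p\log e\le H(U+jU')-H(U)\le pL\Delta_j. \tag{2}$$
*If $d$ is subadditive, then also*
$$M_j(U,U')-H(U)\le pL\,d(j),\qquad \Delta_j\ge d(j)-\frac{q\log q}{L}. \tag{3}$$

*Proof.* Every random variable $W$ on $\mathbb F_q$ satisfies
$$H(W)=\log Z+L\,\mathbb E\,d(W)-D(P_W\|P_U). \tag{4}$$
Take $W=U+jU'$. Then $\mathbb E\,d(W)=\mathbb E\,d(U)+p\Delta_j$, and $P_W(u)-P_U(u)=p\,(P_U(u-j)-P_U(u))$. Since $P_U(u-j)/P_U(u)\le1/p$, the $\chi^2$ bound on divergence gives
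$$0\le D(P_W\|P_U)\le(\log e)\,p^2\Big(\sum_u\frac{P_U(u-j)^2}{P_U(u)}-1\Big)\le p\log e .$$
This proves (2).

Now let $d$ be subadditive. Under every coupling, $\mathbb E\,d(U+jU')\le\mathbb E\,d(U)+p\,d(j)$. So (4) gives the first part of (3).

Since $-u$ is a sum of $q-1$ copies of $u$, we have $d(j)\le d(u+j)+(q-1)d(u)$. Hence $\Delta_j\ge d(j)-q\,\mathbb E\,d(U)$. Finally, $Z\ge1$, so $L\,\mathbb E\,d(U)=H(U)-\log Z\le\log q$. ∎

### B. Mutual Covering Bounds

The next lemma adapts the second-moment argument of [3, Lemma 5]. It allows vector letters, dependent letters, and the passage to a random subcode, a device also used in [4].

**Lemma 4.** *Suppose that $\vartheta\ge0$ and*
$$h_1\ge a_1,\qquad h_2-\vartheta\ge a_2,\qquad h-\vartheta\ge a,\qquad g_j\ge b_j\ \text{ for all } j. \tag{5}$$
*Then $(h_1,h_2-\vartheta,(\bar g_j)_j)\in\mathcal R$.*

*Proof.* By adding a common layer of arbitrarily small rate, we may assume that the inequalities (5) are strict. Choose $G$ uniformly. Independently, keep each element of $\mathsf U_2$ with probability $\lambda=2^{-n\vartheta}$, and build $\mathcal C_2$ from the kept elements.

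Let $\mathsf T\subseteq\mathsf U_1\times\mathsf U_2$ be a product of joint type classes, one for each layer. For $\mathbf x\in A^n_{\epsilon_n}(X)$, let $\mathsf F\subseteq(\mathbb F_q^n)^2$ be a conditional type class given $\mathbf x$. Choose these types within $O(1/n)$ of the layer distributions and of $P_{V_1V_2|X}$ respectively, without enlarging the supports.

Coordinate permutations within layers act transitively on $\mathsf T$, and those fixing $\mathbf x$ act transitively on $\mathsf F$. They commute with each form $\ell$. Hence the nonempty fibres of $\ell$ on these sets have sizes $|\mathsf T|/|\ell\mathsf T|$ and $|\mathsf F|/|\ell\mathsf F|$.

View $\mathbf u\in\mathsf T$ and $\mathbf B=(\mathbf B_1,\mathbf B_2)$ as matrices with two rows. Let $\theta$ count the $\mathbf u\in\mathsf T$ for which $\mathbf u_2$ is kept and $\mathbf uG+\mathbf B\in\mathsf F$. With $\mu=|\mathsf F|q^{-2n}$, we have $\mathbb E\theta=\lambda\mu|\mathsf T|$. The matrix $\mathbf uG+\mathbf B$ is uniform and independent of $G$. For $\mathbf u'\ne\mathbf u$ there are two cases.

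- If $\mathbf u'-\mathbf u$ has rank two, the events for $\mathbf u$ and $\mathbf u'$ are independent.
- If it has rank one, exactly one form $\ell$ annihilates it. Then $(\mathbf u'-\mathbf u)G$ is uniform on the kernel of $\ell$, which has $q^n$ elements. Both events occur with probability $\lambda^2\mu^2q^n/(\lambda_\ell|\ell\mathsf F|)$, where $\lambda_\ell=\lambda$ for the form $v_2$ and $\lambda_\ell=1$ otherwise. For each $\ell$ there are at most $|\mathsf T|^2/|\ell\mathsf T|$ such pairs.

Chebyshev's inequality yields
$$\Pr\{\theta=0\}\le\frac{q^{2n}}{\lambda|\mathsf T||\mathsf F|}+\sum_\ell\frac{q^n}{\lambda_\ell|\ell\mathsf T||\ell\mathsf F|}.$$
Images of type classes are type classes. The exponential rates of these terms are therefore $a-h+\vartheta$, $a_1-h_1$, $a_2-h_2+\vartheta$ and $b_j-g_j$, uniformly in $\mathbf x$. All are negative.

By Markov's inequality, we can fix $G$ and at most $n\lambda|\mathsf U_2|$ kept indices so that the failure probability over $(\mathbf X,\mathbf B)$ tends to zero. Lemma 1 gives the rates. ∎

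Conversely, every covering pair satisfies bounds of the same form.

**Lemma 5.** *Let $(Y_1,Y_2)\in\mathcal C_1\times\mathcal C_2$ be selected from $(\mathbf X,\mathbf B)$. Suppose that, for every $\epsilon>0$, the selected pair meets the typicality condition of Definition 1 with probability tending to one. Then*
$$H(Y_s)\ge na_s-o(n),\qquad H(Y_1,Y_2)\ge na-o(n),\qquad H(Y_1+jY_2)\ge nb_j-o(n).$$
*Every covering sequence admits such a selection.*

*Proof.* For existence, let $\epsilon$ tend to zero sufficiently slowly with $n$.

Put $Y=(Y_1,Y_2)$ and $\mathbf W=Y+\mathbf B$, and let $I$ be an independent uniform coordinate. The law of $(X_I,W_I)$ tends to $P$. If $\ell$ is a form or the identity, then
$$H(\ell\mathbf B)=H(\ell\mathbf B|\mathbf X)\le H(\ell Y)+H(\ell\mathbf W|\mathbf X)\le H(\ell Y)+nH(\ell W_I|X_I).$$
The left side is $n\log q$ for a form and $2n\log q$ for the identity. ∎

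*Remark 2.* If $V=(V_1,V_2)$ is uniform, Lemma 5 also holds without dithers, because
$$H(\ell Y)\ge I(\mathbf X;\ell Y)\ge nI(X;\ell V)-o(n).$$
In Lemma 4 one can fix a good dither and absorb it into the codebooks. For uniform $V$, the results below therefore hold for undithered covering as well, with cosets in place of linear codes.

**Lemma 6.** *For every vector in $\mathcal R$ there are $x,y$ with*
$$a_1\le x\le R_1,\qquad a_2\le y\le R_2,\qquad x+y=a,\qquad S_j\ge\max(x,y)\ \text{ for all } j, \tag{6}$$
*such that, for all $r$ and all $t\ge1$,*
$$\sum_{i=1}^t(S_{j_i}-x)\ge b_r-x\quad\text{if }\ \sum_ij_i=r, \tag{7}$$
$$\sum_{i=1}^t(S_{j_i}-y)\ge b_r-y\quad\text{if }\ \sum_ij_i^{-1}=r^{-1}. \tag{8}$$
*A vector lies in $\mathcal R_{\rm lin}$ if and only if (6) has a solution and $S_j\ge b$ for all $j$.*

*Proof.* The stated conditions define closed sets, so it suffices to consider one covering sequence. Take $Y_1,Y_2$ from Lemma 5. Pass to a subsequence along which $H(Y_1)/n\to x$ and $H(Y_2)/n\to y$. Then (6) holds with $x+y\ge a$ in place of equality.

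Since $M_j(Y_1,Y_2)\le\log|\mathcal C_1+j\mathcal C_2|$, Lemmas 2 and 5 give (7). Exchanging the two codes gives (8). By (1), we can decrease $x$ and $y$ until $x+y=a$ while keeping $x\ge a_1$ and $y\ge a_2$. This preserves the other inequalities.

For linear codes all the sums coincide, so Lemma 5 gives $S_j\ge b$.

Achievability with linear codes is known from [2] and also follows from Lemma 4. Put $z=\max(x,y,b)\le a$. Use a common layer of rate $a-z$, and private layers of rates $z-y$ for $\mathcal C_1$ and $z-x$ for $\mathcal C_2$. Then $h_1=x$, $h_2=y$, $h=a$ and $g_j=\bar g_j=z$. Replacing each typical set of uniform letters by the full space makes the codes linear, with the same rate bounds. ∎

## V. Gains over Linear Codes

### A. The Optimal Gains

Consider the condition
$$2H(V_1+rV_2|X)<H(V_1,V_2|X), \tag{9}$$
which says that $b_r>a/2$. When it holds, (1) shows that $b=b_r$ and
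$$a_1,\ a_2,\ b_j\ \le\ a-b<a/2\qquad(j\ne r). \tag{10}$$
For $0<\tau\le b-a/2$, set $R_1=b-\tau$ and $R_2=a-b+\tau$. Define
$$\Pi(\tau)=\big\{\pi:\ (R_1,R_2,(R_1+\pi_j\tau)_j)\in\mathcal R\big\}.$$
By Lemma 6, linear codes attain exactly the vectors with every $\pi_j\ge1$. Let
$$\Gamma_r=\Big\{\pi\in[0,\infty)^{\mathbb F_q^*}:\ \sum_{i=1}^t\pi_{j_i}\ge1\ \text{ whenever }\ \sum_{i=1}^tj_i=r\Big\}.$$

**Theorem 1.** *Assume (9). Then $\Pi(\tau)\subseteq\Gamma_r$ for all $0<\tau\le b-a/2$. For all sufficiently small $\tau$,*
$$\frac{L}{L-\beta}\,\Gamma_r\ \subseteq\ \Pi(\tau),\qquad\text{where } L=\log\frac1\tau,\quad\beta=q\log q+\log e .$$
*The latter inclusion is attained by QLC's with three scalar layers and independent letters. If $b=a$, the second code is replaced by a random subcode.*

*Proof.* **Converse.** Since $R_1+R_2=a$, (6) forces $x=R_1$. Then (6) gives $\pi\ge0$, and (7) gives the inequalities defining $\Gamma_r$.

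**Choice of letters.** Let $\pi\in\Gamma_r$. Define $d(0)=0$ and, for $u\neq0$,
$$d(u)=\min\Big\{1,\ \inf_{j_1+\dots+j_t=u}\ \sum_i\pi_{j_i}\Big\}.$$
This function is subadditive, with $d(j)\le\pi_j$ and $d(r)=1$. Take $U,U'$ from Lemma 3 with $p=\tau$. By (2) and (3),
$$\delta:=H(U+rU')-H(U)\ge\tau(L-\beta).$$
For $L>\beta$, put $\kappa=\tau/\delta$. Then $\kappa\le1/(L-\beta)$.

**Codebook generation.** Use three layers:

- the layer $(\kappa,U,U')$;
- a common layer of rate $\rho_0=\max\{R_2-\kappa H(U'),0\}$;
- a private layer for $\mathcal C_1$ of rate $\rho_1=R_1-\rho_0-\kappa H(U)$.

We have $\rho_1\ge2b-a-2\tau-\kappa\log q$. This is positive for small $\tau$, uniformly in $\pi$. Set $\vartheta=\max\{\kappa H(U')-R_2,0\}$. If $b<a$, then $\vartheta=0$ for small $\tau$, because $\kappa\to0$ while $R_2\ge a-b$.

**Covering.** By construction,
$$h_1=R_1,\qquad h_2-\vartheta=R_2,\qquad h-\vartheta=a,\qquad g_r=R_1+\kappa\delta=b .$$
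Independence of the letters gives $g_j\ge h_1\ge a/2$ for all $j$. Also $R_2\ge a-b$. So (10) shows that (5) holds.

**Size of the sums.** By (3),
$$\bar g_j\le R_1+\kappa\tau L\,d(j)\le R_1+\frac{L}{L-\beta}\,\pi_j\tau .$$
Lemma 4 completes the proof. ∎

*Remark 3.* Gomory's master polyhedron [9] is the convex hull of the nonnegative integer vectors $(t_j)$ with $\sum_jt_jj=r$. The set $\Gamma_r$ consists of its valid inequalities $\sum_j\pi_jt_j\ge1$. The vertices of $\Gamma_r$, which describe the extreme code designs, are its nontrivial facets. For $q=5$ and $r=4$ they are
$$(\pi_1,\pi_2,\pi_3,\pi_4)=\big(\tfrac14,\tfrac12,\tfrac34,1\big)\quad\text{and}\quad\big(\tfrac23,\tfrac12,\tfrac13,1\big).$$

**Corollary 1.** *Let $q$ be prime, assume (9), and let $t$ be the least positive integer with $tj=r$. At the rates $R_1=b-\tau$ and $R_2=a-b+\tau$, the least attainable $S_j$ is at least $R_1+\tau/t$. As $\tau\to0$, it equals*
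$$R_1+\frac\tau t+O\Big(\frac{\tau}{\log(1/\tau)}\Big).$$

*Proof.* Every $\pi\in\Gamma_r$ has $t\pi_j\ge1$. Equality holds for the vector $\pi_{ij}=i/t$, $1\le i\le q-1$. This vector lies in $\Gamma_r$, since a positive integer congruent to $t$ modulo $q$ is at least $t$. ∎

**Corollary 2.** *If $q=2$, or if (9) fails for every $r$, then $\mathcal R=\mathcal R_{\rm lin}$. Otherwise $\mathcal R\ne\mathcal R_{\rm lin}$. In that case, for every $R_1\in(a-b,b)$ and $R_2=a-R_1$, some vector in $\mathcal R$ has $S_j<b$ for all $j\ne r$.*

*Proof.* If $q=2$, then (7) gives $S_1\ge b$. If (9) always fails, then $b\le a/2$, and (6) gives $S_j\ge b$. In both cases Lemma 6 shows that the regions agree.

Otherwise, the vector with $\pi_r=1$ and $\pi_j=1/2$ for $j\ne r$ lies in $\Gamma_r$. By Theorem 1, the claim holds at first rate $b-\tau$ for all small $\tau$. Time-sharing with the linear point $(a-b,b,(b)_j)$ extends it to the whole interval. ∎

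*Remark 4.* Consider the distribution in [3, Table I] with $q=3$ and $D_0=0$. It has $H(V_1+V_2|X)\approx0.331$ and $H(V_1,V_2|X)\approx0.745$, so (9) holds with $r=1$. At $R_1=R_2=a/2$ we have $\tau\approx0.042$. The best saving over linear codes in the rate of $\mathcal C_1+2\mathcal C_2$ is thus positive and at most $0.021$ bits.

Over $\mathbb F_4$ the outer bound is tight at all rates.

**Corollary 3.** *For $q=4$, conditions (6)–(8) characterize $\mathcal R$.*

*Proof.* By symmetry assume $x\ge y$. If $b\le x$, linear codes suffice. Otherwise (9) holds for some $r$, and $\tau=b-x$ lies in $(0,y]$. The other two nonzero elements $j,j'$ satisfy $j+j'=r$. By (6) and (7), we can write $\tau=\kappa+\kappa'$ with $0\le\kappa\le S_{j'}-x$ and $0\le\kappa'\le S_j-x$.

Take a layer of weight $\kappa$ whose letters are independent and uniform on $\{0,j\}$ and $\{0,1\}$. Its $j$th sum stays in $\{0,j\}$, and its other two sums are uniform on $\mathbb F_4$. Take the analogous layer for $j'$, with weight $\kappa'$. Add a common layer of rate $y-\tau$ and a private layer for $\mathcal C_1$ of rate $x-y$.

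Then $h_1=x$, $h_2=y$ and $h=a$. Moreover, $g_r=\bar g_r=b$, $g_j=\bar g_j=x+\kappa'$ and $g_{j'}=\bar g_{j'}=x+\kappa$. By (10), Lemma 4 applies with $\vartheta=0$. ∎

### B. Counting Only the Sums That Are Used

A central encoder, such as a multiple-descriptions encoder, need not index all of $\mathcal C_1+j\mathcal C_2$. Compare the typical sumsets of [15].

Modify Definitions 1 and 2 as follows. Fix sets $\mathcal D_j\subseteq\mathbb F_q^n$, require the covering pair to satisfy $\mathbf c_1+j\mathbf c_2\in\mathcal D_j$ for all $j$, and let $S_j$ bound the rate of $\mathcal D_j$. Let $\Pi^\circ(\tau)$ be the resulting analogue of $\Pi(\tau)$. In this version the first-order cost vanishes for every $j\ne r$.

**Theorem 2.** *Assume (9). Every $\pi\in\Pi^\circ(\tau)$ has $\pi\ge0$ and $\pi_r\ge1$. For each $\eta\in(0,1)$ and all sufficiently small $\tau$, the set $\Pi^\circ(\tau)$ contains the vector with $\pi_r=1$ and $\pi_j=\eta$ for all $j\ne r$. If $\mathcal C_1,\mathcal C_2$ are required to be linear, then $\pi_j\ge1$ for all $j$.*

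*Proof.* The selected sum $Y_1+jY_2$ lies in $\mathcal D_j$ with probability tending to one. Hence $\log|\mathcal D_j|\ge H(Y_1+jY_2)-o(n)$, and Lemma 5 gives $S_r\ge b$. Since $H(Y_1+jY_2)\ge H(Y_1,Y_2)-H(Y_2)$, it also gives $S_j\ge a-R_2=R_1$.

For linear codes, each fibre of the $j$th sum on $\mathcal C_1\times\mathcal C_2$ has size $|\mathcal C_1||\mathcal C_2|/|\mathcal C_1+r\mathcal C_2|$. Therefore $S_j\ge a-(R_1+R_2-b)=b$.

For achievability, note that the proof of Lemma 4 uses only index pairs in $\mathsf T$. We may thus take $\mathcal D_j=\{(\mathbf u_1+j\mathbf u_2)G:\mathbf u\in\mathsf T\}$, which replaces $\bar g_j$ by $g_j$.

Repeat the construction of Theorem 1 with $d(0)=0$, $d(r)=1$ and $d(u)=\eta/2$ elsewhere. As $\tau\to0$ we have $P_U(0)\to1$, so $\Delta_j\to d(j)$. By (2), $\delta\sim\tau L$ and $\kappa\sim1/L$. The layer rates are again nonnegative, and (5) holds as before. Finally, $g_r=b$, and (2) gives $g_j=R_1+(\eta/2+o(1))\tau$ for $j\ne r$. ∎

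### C. The General Region

We return to full sums. Let $\mathcal R_w$ be the QLC inner bound of letter size $w$. It is the closure of the set of vectors that dominate $(h_1,h_2,(\bar g_j)_j)$ for some layers of letter size $w$ satisfying (5) with $\vartheta=0$. The number of layers is unrestricted.

**Theorem 3.** *For every $P$, we have $\mathcal R=\mathrm{cl}\bigcup_w\mathcal R_w$. For every odd $q$, there is a $P$ such that $\mathcal R_w\ne\mathcal R$ for all $w$.*

*Proof.* **The union is tight.** Lemma 4 gives $\mathcal R_w\subseteq\mathcal R$. Conversely, given a covering sequence, use the pair $(Y_1,Y_2)$ of Lemma 5 as a single layer of letter size $n$ and weight $1/n$. Then $h_s\le\frac1n\log|\mathcal C_s|$ and $\bar g_j\le\frac1n\log|\mathcal C_1+j\mathcal C_2|$. After adding a common layer of rate $o(1)$, condition (5) holds with $\vartheta=0$.

**No single letter size is tight.** Let $V_1,V_2$ be independent and uniform. Let $X=V_1-V_2+N$, where $N$ is independent and not uniform. Then $a=b_{-1}=\log q-H(N)>0$, so (9) holds with $r=-1\ne1$. By Corollary 2, $\mathcal R$ contains a vector with $R_1=R_2=a/2$ and $S_1<a$. We show that $\mathcal R_w$ contains no such vector.

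For a pair $(U_1,U_2)$ of letter size $w$, let $\tilde U_1,\tilde U_2$ be independent with the same marginals. Define the nonnegative quantities
$$\Sigma=H(U_1)+H(U_2),\qquad\Lambda^-=\Sigma-H(U_1-U_2),\qquad\Lambda^+=\Sigma-H(\tilde U_1+\tilde U_2).$$
We claim that for every $\eta\in(0,1)$ there is $K=K(\eta,w,q)$ such that all such pairs satisfy
$$\Lambda^+\le\eta\Sigma+K\Lambda^- . \tag{11}$$

Suppose not. Take a convergent sequence of distributions that violate (11) with $K\to\infty$. Along it, $\Sigma>0$ and $\Lambda^-\to0$. In the limit the letters are therefore independent, and subtraction is injective on the product of their supports. Addition is then injective too, since $u_1+u_2=u_1'+u_2'$ implies $u_1-u_2'=u_1'-u_2$. Thus $\Lambda^+\to0$, and so $\Sigma\to0$.

After a translation, $\alpha=\Pr\{U_1\ne0\}+\Pr\{U_2\ne0\}$ is positive and tends to zero. Each nonzero value has probability at most $\alpha$, so $\Sigma\ge\alpha\log(1/\alpha)$.

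On the other hand, $\Lambda^+=H(\tilde U_1|\tilde U_1+\tilde U_2)$. The sum is nonzero with probability at most $\alpha$. Given a zero sum, $\tilde U_1$ is nonzero with probability at most $\alpha^2/(1-\alpha)$. Hence
$$\Lambda^+\le\alpha w\log q+O\big(\alpha^2\log(1/\alpha)\big)=o(\Sigma).$$
This contradicts $\Lambda^+>\eta\Sigma$ and proves (11).

Now suppose that some layers satisfy $g_{-1}\ge a$ and $h_1+h_2\le a+\gamma$. Summing (11) with the layer weights, and using $h_1+h_2\ge g_{-1}$, gives
$$\bar g_1\ge(1-\eta)(h_1+h_2)-K(h_1+h_2-g_{-1})\ge(1-\eta)a-K\gamma .$$
Let $\gamma\to0$ and then $\eta\to0$. It follows that every vector of $\mathcal R_w$ with $R_1+R_2=a$ has $S_1\ge a$. ∎

## VI. Conclusion

The trade-off between dithered covering and the size of sums was studied over all pairs of codes. For $q\ge3$, condition (9) decides whether linear codes can be beaten. Near the nesting threshold and at minimum total rate, Gomory's polyhedron gives the optimal gains to first order, and scalar QLC's attain them.

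When (9) holds and $q\notin\{2,4\}$, our description of the region away from the threshold is only multi-letter. A single-letter formula there remains open. The results concern the covering step for a fixed test channel, and they are not a converse for the multiple-descriptions rate-distortion region.
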